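\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{maintheorem}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nul}{null}

\title{\textbf{Approximating Multi-Agent Contracts with Ultra Rewards:\\
A Sharp Threshold at $\ln 2$ for Identical Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal contracts in the multi-agent binary-action model with ultra
rewards, a class that contains gross substitutes and allows complementarities.
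Feldman, Schlesinger, and Shani recently ruled out a $2^{o(n)}$-approximation
with polynomially many queries. In their instances, the principal keeps only a
$\Theta(n^{-2})$ share of the reward. We ask how the complexity depends on the
\emph{wage bill}, the total share that the optimal contract pays out.

For identical costs, we find a sharp threshold at $\ln2$. If the wage bill is at
most $\ln2-\delta$, a greedy algorithm is an
$O(\frac1\delta\log\frac1\delta)$-approximation, and this order is optimal as
$\delta\to0$. If it may be as large as $\ln2+\delta$, finding any profitable
contract takes exponentially many queries.

For positive costs that differ by a factor of at most $\kappa$, the threshold has
order $1/\sqrt{\min\{\kappa,n\}}$. Below a small constant multiple of this value
we give a polynomial-time constant-factor approximation, and a query lower bound
shows that the order cannot be improved. Finally, for explicit ultra rewards and
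two cost values, it is NP-hard to distinguish optimal utility at least $1-\eps$
from optimal utility $0$.
\end{abstract}

\section{Introduction}

How to pay a team whose effort cannot be observed is a basic question of
algorithmic contract design. In the \emph{multi-agent binary-action} model of
D\"utting et al.~\cite{DEFK23}, which builds on~\cite{BFN06}, each of $n$ agents
either works or shirks. If the set $S$ works, the project succeeds with
probability $f(S)$, and success is worth $1$ to the principal. Agent $i$ has a
cost $c_i$ for working, and agrees to work in $S$ if he is promised a share
$c_i/f_i(S)$ of the reward, where $f_i(S)=f(S)-f(S-i)$. The principal therefore
looks for a team maximizing
\[
  g(S)=\bigl(1-t(S)\bigr)f(S),
  \qquad\text{where}\qquad
  t(S)=\sum_{i\in S}\frac{c_i}{f_i(S)}.
\]
We call $t(S)$ the \emph{wage bill} of $S$.

Most approximation algorithms for this problem need $f$ to be free of
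complementarities. A natural class with which to go further is that of
\emph{ultra} functions~\cite{DT95,Leh17}. It contains the gross substitutes (GS)
functions, and also every function of the team size, so it can express a
critical mass or increasing returns. With a single agent who chooses a set of
actions, optimal contracts for ultra rewards can be computed in polynomial
time~\cite{FY25}. With many agents, however, Feldman, Schlesinger, and
Shani~\cite{FSS26} showed that polynomially many queries cannot achieve a
$2^{o(n)}$-approximation, even when all costs are equal. Since GS is the
intersection of the ultra and submodular classes, this suggests that the ultra
property is of no use in teams once submodularity is dropped.

Their instances have a special feature: the optimal wage bill is
$1-\Theta(n^{-2})$. The project barely breaks even, and a minute rise in costs
would make every team unprofitable. The lower bound therefore leaves open the
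case of projects with a substantial margin. Can the optimal contract be
approximated if the principal keeps half of the reward? What if she keeps a
tenth, or $99\%$? We show that the ultra property does give approximation
guarantees, and we determine how large a margin they require.

\subsection{Our Results}

Throughout, costs are positive, $S^\star$ is an optimal team, and
$\OPT=g(S^\star)$. Our algorithms use only value queries and are not told
$t(S^\star)$.

\paragraph{Identical costs.}
In the setting of the lower bound of~\cite{FSS26}, the complexity changes
abruptly when the principal's share passes $1-\ln2\approx30.7\%$.

\begin{maintheorem}[Greedy below $\ln2$; Theorem~\ref{thm:greedy}]
For ultra rewards and identical costs, if $t(S^\star)\le\ln2-\delta$ with
$\delta>0$, then the best prefix of the greedy order is a
$\frac6\delta\ln\frac6\delta$-approximation.
\end{maintheorem}

\begin{maintheorem}[Matching lower bounds; Theorem~\ref{thm:identical-hard}]
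Consider ultra rewards and identical costs, and fix a small $\delta>0$. Under the
promise $t(S^\star)\le\ln2+\delta$, finding a team of positive utility takes
$2^{\Omega(n)}$ queries. Under the promise $t(S^\star)\le\ln2-\delta$, every
algorithm making $2^{o(n)}$ queries has approximation ratio
$\Omega(\frac1\delta\log\frac1\delta)$.
\end{maintheorem}

Thus both the location of the threshold and the rate at which the ratio diverges
are tight. Unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time algorithms face the
same limits when $f$ is given as a circuit (Proposition~\ref{prop:explicit}). The
threshold depends on the ultra property: for general monotone rewards, the
problem is hard already at wage bill $O(1/n)$, even with identical costs and
demand queries (Remark~\ref{rem:general}).

The algorithm rests on a description of the complementarities that a monotone
ultra function can have. Write the marginal contributions in a team as their
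minimum, which we call the \emph{floor}, plus individual \emph{excesses}. The
floor can be large, but the greedy team of the same size has a floor at least as
large. The excesses behave as marginals do under submodularity: they add up to at
most the reward of the team. More precisely, in a suitable order, the first $j$
excesses add up to at most the best reward of $j$ agents. If no greedy team is
profitable, these two facts force every team of size $k$ to have a wage bill of
at least
\[
  \frac1k+\frac1{k+1}+\dots+\frac1{2k-1}>\ln2.
\]
For the lower bounds, we replace the single perturbed value of~\cite{FSS26} by a
hidden chain of perturbations that nearly attains this bound.

\paragraph{Arbitrary costs.}
Let $\kappa=\max_ic_i/\min_ic_i$ be the \emph{cost spread}. Treating all costs as
equal would handle wage bills of order $1/\kappa$. The right order turns out to
be $1/\sqrt\kappa$, and it never falls below $1/\sqrt n$.

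\begin{maintheorem}[Algorithm for arbitrary costs; Theorem~\ref{thm:general}]
There is a constant $C$ such that, for ultra rewards and every $\eps\in(0,1)$, a
polynomial-time algorithm obtains utility at least $(1-2\eps)\OPT$ whenever
$t(S^\star)\le\eps^2/(C\sqrt{\min\{\kappa,n\}})$.
\end{maintheorem}

\begin{maintheorem}[Hardness with two cost values;
Theorems~\ref{thm:spread-hard} and~\ref{thm:np}]
Let $\kappa=12p^2$ and $n=16p^2q$ for integers $p\ge10$ and $q\ge1$. For ultra
rewards and two cost values of ratio $\kappa$, finding a team of positive utility
takes $\kappa^{\Omega(n/\kappa)}$ value queries, even if
$t(S^\star)\le35/\sqrt\kappa$. Moreover, for every fixed $\eps\in(0,1)$, it is
NP-hard to distinguish $\OPT\ge1-\eps$ from $\OPT=0$ for explicit ultra rewards
and two cost values of ratio $O(\eps^{-3})$.
\end{maintheorem}

The query bound is superpolynomial whenever $\kappa=o(n)$, so the order
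$1/\sqrt{\min\{\kappa,n\}}$ cannot be improved. We do not determine the constant
in this threshold. The second statement rules out every nontrivial
\emph{additive} approximation, which the instances of~\cite{FSS26}, having
$\OPT=\Theta(n^{-2})$, do not. Both statements come from one reduction, in which
a profitable team must contain a small set that spans a given element of a
matroid.

\subsection{Related Work}

\paragraph{Multi-agent contracts.}
D\"utting et al.~\cite{DEFK23} gave constant-factor approximations for submodular
rewards with value queries and for XOS rewards with value and demand queries.
They introduced prices proportional to $\sqrt{c_i}$, which are one ingredient of
Section~\ref{sec:general}. For subadditive rewards, a tight
$O(\sqrt n)$-approximation with value and demand queries appears
in~\cite{EFMS26}. Ultra rewards need not be subadditive, so these results do not
apply to them. The closest work to ours is~\cite{FSS26}. From it we take the idea
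of hiding a profitable team by \emph{lowering} values of a function of the team
size.

\paragraph{Contracts with complementarities.}
For supermodular rewards, Deo-Campo Vuong et al.~\cite{DDPP24} ruled out bounded
multiplicative approximations unless $\mathsf P=\mathsf{NP}$. They gave an
additive PTAS for graph-based rewards with identical costs, which Pashkovich and
Skitsko~\cite{PS24} extended to arbitrary costs. The supermodular and ultra
classes are incomparable.

\paragraph{Ultra functions.}
Dress and Terhalle~\cite{DT95} introduced this class under the name
\emph{well-layered}, and Lehmann~\cite{Leh17} characterized it by an exchange
property. Feldman and Yashin~\cite{FY25} brought it to contract design by
extending the single-agent algorithm of~\cite{DEFK21}. We are not aware of an
earlier approximation guarantee for the class of ultra rewards with many agents.

\section{Model and Preliminaries}

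\paragraph{The contract design problem.}
An instance has a set $A$ of $n$ agents, costs $c_i>0$, and a monotone reward
function $f:2^A\to[0,1]$ with $f(\emptyset)=0$. A contract promises each agent a
share of the reward upon success, and the principal selects a pure Nash
equilibrium of the resulting game. The cheapest contract under which $S$ is an
equilibrium pays $c_i/f_i(S)$ to each $i\in S$ and nothing to the
others~\cite{DEFK23}. Hence the task is to maximize $g(S)=(1-t(S))f(S)$. If a
member of $S$ has marginal contribution zero, we set $t(S)=\infty$ and
$g(S)=-\infty$. A team $S$ is \emph{profitable} if $g(S)>0$, and it is a
$\gamma$-approximation if $\gamma g(S)\ge\OPT$. Since $f\le1$,
\begin{equation}\label{eq:opt-wage}
  t(S^\star)\le1-\OPT\qquad\text{whenever }\OPT>0.
\end{equation}
Multiplying $f$ and all costs by a common factor preserves $t$ and scales $g$, so
we may work with unnormalized rewards. For a vector $z$ we write
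$z(S)=\sum_{i\in S}z_i$, and $x^+$ means $\max\{x,0\}$.

\paragraph{Ultra functions.}
A function $u:2^A\to\mathbb R$, not necessarily monotone, is \emph{ultra} if for
all $X,Y$ with $|X|\le|Y|$ and all $x\in X\setminus Y$, some $y\in Y\setminus X$
satisfies
\begin{equation}\label{eq:exchange}
  u(X)+u(Y)\le u(X-x+y)+u(Y-y+x).
\end{equation}
This property is preserved by restricting the ground set, by adding an additive
function, and by adding a function of cardinality. We use two known facts.

\begin{fact}[{Greedy; \cite{DT95}, \cite[Corollary~1]{Leh17}}]\label{fact:greedy}
Let $u$ be ultra. Start from $S_0=\emptyset$, and obtain $S_\ell$ from
$S_{\ell-1}$ by adding an element that maximizes the resulting value. Then
$S_\ell$ maximizes $u$ among all sets of size $\ell$.
\end{fact}

\begin{fact}[{Triplet test; \cite[Theorem~2]{Leh17}}]\label{fact:triplet}
A function $u$ is ultra if and only if, for every $S$ and all distinct
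$x,y,z\notin S$, the maximum of
\[
 u(S+x+y)+u(S+z),\qquad u(S+x+z)+u(S+y),\qquad u(S+y+z)+u(S+x)
\]
is attained at least twice.
\end{fact}

\paragraph{Oracle models.}
A value query returns $f(S)$. A demand query returns a set maximizing reward
minus given additive prices. For ultra rewards, Fact~\ref{fact:greedy} answers a
demand query with $O(n^2)$ value queries. Our superpolynomial lower bounds
therefore also hold with a demand oracle that breaks ties as greedy does. Costs
and values of $f$ are rational, and running times are polynomial in $n$ and in a
given bound on their encoding length. The query lower bounds use a standard
argument.

\begin{lemma}[Hiding]\label{lem:hiding}
Fix the costs and a function $\bar f$. Let $f$ be random, with an associated
collection of \emph{revealing} sets outside which $f=\bar f$. If each fixed set
is revealing with probability at most $\beta$, then a randomized algorithm making
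$N$ value queries outputs a revealing set with probability at most $(N+1)\beta$.
\end{lemma}

\begin{proof}
Fix the random seed and run the algorithm on $\bar f$. Its queries and output are
at most $N+1$ fixed sets. If none of them is revealing, the run on $f$ is the
same.
\end{proof}

\section{Marginal Contributions under Ultra Rewards}

In this section we prove the two properties on which both algorithms rely. The
first says that a best set of a given size also has the largest floor. Its proof
follows Lehmann's argument for the law of aggregate
demand~\cite[Theorem~1]{Leh17}.

\begin{lemma}[Floor]\label{lem:floor}
Let $u$ be ultra, let $V_\ell=\max_{|X|=\ell}u(X)$, and let $S$ be a set of size
$k\ge1$ attaining $V_k$. For every $T$ of size $k$ and every $i\in S$,
\[
  u_i(S)\ \ge\ V_k-V_{k-1}\ \ge\ \min_{j\in T}u_j(T).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $u(S-i)\le V_{k-1}$. For $T\subseteq
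W\subseteq A$, let $V_\ell(W)$ be the maximum over $\ell$-subsets of $W$. The
difference $V_k(W)-V_{k-1}(W)$ equals $\min_ju_j(T)$ at $W=T$. It thus suffices
to show that the difference does not decrease when an element $x$ is added to
$W$.

Let $X$ attain $V_{k-1}(W+x)$ and let $Y$ attain $V_k(W)$. If $x\notin X$, then
$V_{k-1}(W+x)=V_{k-1}(W)$ and we are done. Otherwise, \eqref{eq:exchange} gives
$y\in Y\setminus X$ with
\[
  V_{k-1}(W+x)+V_k(W)\le u(X-x+y)+u(Y-y+x)\le V_{k-1}(W)+V_k(W+x).\qedhere
\]
\end{proof}

The second property bounds the excesses. Here we need monotonicity.

\begin{lemma}[Excess]\label{lem:excess}
Let $f$ be a monotone ultra function with $f(\emptyset)=0$. Let $T$ have size
$k\ge1$ and floor $\mu=\min_{i\in T}f_i(T)$. Then $T$ can be ordered as
$y_0,\dots,y_{k-1}$ so that $f_{y_0}(T)=\mu$ and
\[
  \sum_{i=1}^{j}\bigl(f_{y_i}(T)-\mu\bigr)\le f(\{y_1,\dots,y_j\})
  \qquad\text{for every }j\le k-1.
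\]
In particular, $\sum_{i\in T}(f_i(T)-\mu)\le f(T)$.
\end{lemma}

\begin{proof}
Let $y_0$ attain the floor, and suppose that $P=\{y_1,\dots,y_j\}$ has been
chosen, where $0\le j<k-1$. Apply \eqref{eq:exchange} to $X=P+y_0$, $Y=T-y_0$,
and $x=y_0$. We obtain $y\in T\setminus(P+y_0)$ with
\[
  f(P+y_0)+f(T-y_0)\le f(P+y)+f(T-y).
\]
Since $f(P)\le f(P+y_0)$, it follows that
\[
  f(P+y)-f(P)\ge f(T-y_0)-f(T-y)=f_y(T)-\mu.
\]
Set $y_{j+1}=y$. Summing these inequalities proves the lemma.
\end{proof}

\section{Identical Costs: A Sharp Threshold at $\ln2$}\label{sec:identical}

In Section~\ref{sec:greedy} we analyze the greedy algorithm. In
Sections~\ref{sec:family} and~\ref{sec:together} we show that its guarantee is
tight. We scale rewards so that every cost equals $1$.

\subsection{Greedy Below the Threshold}\label{sec:greedy}

The algorithm computes the chain $S_0,\dots,S_n$ of Fact~\ref{fact:greedy} for
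$f$ and returns its member of largest utility. It makes $O(n^2)$ value queries.
Let $G\ge0$ be the utility it obtains.

\begin{theorem}\label{thm:greedy}
Let $f$ be ultra, let all costs be equal, and let $\delta\in(0,\ln2)$. Every team
$T$ with $t(T)\le\ln2-\delta$ satisfies
\[
  g(T)\le f(T)\le\Bigl(\frac6\delta\ln\frac6\delta\Bigr)G.
\]
\end{theorem}

Write $V_\ell=f(S_\ell)$ and $d_\ell=V_\ell-V_{\ell-1}\ge0$. By
Lemma~\ref{lem:floor}, every marginal contribution in $S_\ell$ is at least
$d_\ell$. If $d_\ell>\ell$, then $G\ge(1-\ell/d_\ell)V_\ell>0$, so
\begin{equation}\label{eq:surplus}
  d_\ell-\ell\le d_\ell\min\{1,\,G/V_\ell\}
  \qquad\text{whenever }d_\ell>\ell.
\end{equation}
The next lemma shows that a wage bill can fall below $\ln2$ only to the extent
that the increments $d_\ell$ exceed $\ell$.

\begin{lemma}\label{lem:ln2}
Let $|T|=k\ge1$, and put $\Delta=(d_k-k)^+$ and
$E=\sum_{\ell\le k}(d_\ell-\ell)^+$. Then
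\[
  t(T)\ge\ln2-\frac{\Delta}{k}-\frac{E}{(k+1)^2}.
\]
\end{lemma}

\begin{proof}
We may assume $t(T)<\infty$. Order $T$ as in Lemma~\ref{lem:excess} and write
$f_{y_j}(T)=\mu+a_j$, so that $a_0=0$. Lemma~\ref{lem:floor} gives
$\mu\le d_k\le k+\Delta$. Lemma~\ref{lem:excess} gives, for $j\le k-1$,
\begin{equation}\label{eq:partial}
  \sum_{i=1}^j(a_i-i)\le V_j-\sum_{i=1}^ji=\sum_{i=1}^j(d_i-i)\le E.
\end{equation}
Bounding the convex function $x\mapsto1/x$ below by its tangent at $k+j$, we get
\[
  t(T)=\sum_{j=0}^{k-1}\frac1{\mu+a_j}
  \ge\sum_{j=0}^{k-1}\frac1{k+j}
     -\sum_{j=0}^{k-1}\frac{\Delta}{(k+j)^2}
     -\sum_{j=1}^{k-1}\frac{a_j-j}{(k+j)^2}.
\]
The first sum is at least $\int_k^{2k}dx/x=\ln2$, and the second is at most
$\Delta/k$. In the third, the weights $(k+j)^{-2}$ are positive and decreasing.
Summation by parts and \eqref{eq:partial} bound it by $E/(k+1)^2$.
\end{proof}

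\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $k=|T|$, which we may assume is positive. By Lemma~\ref{lem:ln2},
\begin{equation}\label{eq:delta}
  \delta\le\frac\Delta k+\frac E{(k+1)^2}.
\end{equation}
In particular, some $d_\ell$ exceeds $\ell$, so $G>0$. Put $v=V_k/G$. Since
$f(T)\le V_k$, it suffices to bound $v$, and we may assume $v>1$. Let
$\theta=(1+\ln v)/v\in(0,1)$.

The right side of \eqref{eq:surplus} is at most
$\int_{V_{\ell-1}}^{V_\ell}\min\{1,G/x\}\,dx$. Hence
\[
  E\le\int_0^{V_k}\min\{1,G/x\}\,dx=G(1+\ln v)=\theta V_k
   \le\theta\Bigl(\frac{k(k+1)}2+E\Bigr),
\]
and so $E/(k+1)^2\le\frac12\theta/(1-\theta)$. If $\Delta>0$, then
\eqref{eq:surplus} also gives $\Delta\le d_k/v\le\theta(k+\Delta)$. Thus
$\Delta/k\le\theta/(1-\theta)$ in all cases. By \eqref{eq:delta},
$\delta\le\frac32\theta/(1-\theta)$. This implies $\delta\le3\theta$ when
$\theta\le\frac12$, and $\delta\le3\theta$ is trivial otherwise.

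With $y=6/\delta$, we have shown $v\le\frac y2(1+\ln v)$. Concavity of the
logarithm gives $1+\ln v\le v/y+\ln y$. Therefore
$v\le\frac v2+\frac y2\ln y$, that is, $v\le y\ln y$.
\end{proof}

\subsection{The Hard Family}\label{sec:family}

We state the lower bounds for rewards in $[0,1]$ and with a promise on $\OPT$. By
\eqref{eq:opt-wage}, the two promises imply $t(S^\star)\le\ln2+\delta$ and
$t(S^\star)\le\ln2-\delta$, respectively.

\begin{theorem}\label{thm:identical-hard}
The following hold for ultra rewards and identical costs.
\begin{enumerate}
\item Let $\delta\in(0,1-\ln2)$. For every large even $n$, there is a
distribution over instances with $\OPT\ge1-\ln2-\delta$ on which any randomized
algorithm making $N$ value queries finds a profitable team with probability at
most $(N+1)2^{-\lfloor\delta n/2\rfloor}$.
\item Let $\delta\in(0,e^{-24}]$. No randomized algorithm making $2^{o(n)}$ value
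queries is a $\frac1{160\delta}\ln\frac1\delta$-approximation in expectation on
all instances with $\OPT\ge1-\ln2+\delta$.
\end{enumerate}
\end{theorem}

We start from a function of the team size and hide an ordered team $T$ of $k$
agents. A set of fewer than $k$ agents loses value according to the length of the
prefix of $T$ that it contains. The team $T$ itself loses nothing. Removing a
late member of $T$ leaves a long prefix intact, so late members have large
marginal contributions.

Fix integers $1\le h<k\le n$ and numbers $d_1\le\dots\le d_k$ with
$d_\ell\ge\ell$. Let
\[
  \phi(\ell)=\sum_{j=1}^{\min\{\ell,k\}}d_j,
  \qquad
  W(j)=\begin{cases}0&\text{if }0\le j<h,\\ d_j&\text{if }h\le j\le k.\end{cases}
\]
Given distinct agents $x_1,\dots,x_k$, put $T=\{x_1,\dots,x_k\}$. Let $\pi(S)$ be
the largest $j\ge0$ with $\{x_1,\dots,x_j\}\subseteq S$, and define
\begin{equation}\label{eq:family}
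  f(S)=\phi(|S|)-W(\pi(S))\cdot\ind[\,|S|<k\,].
\end{equation}
Call $S$ \emph{revealing} if $|S|\le k$ and $\pi(S)\ge h$.

\begin{lemma}\label{lem:family-ultra}
The function \eqref{eq:family} is monotone and ultra, and $f(\emptyset)=0$.
\end{lemma}

\begin{proof}
We have $f(\emptyset)=0$ because $W(0)=0$. Suppose that adding an agent produces
a set of size $\ell$. If $\ell<k$, then $\phi$ rises by $d_\ell$, while the
subtracted term rises by at most $W(\ell)\le d_\ell$. If $\ell\ge k$, nothing is
subtracted from the larger set. Hence $f$ is monotone.

We apply Fact~\ref{fact:triplet}. Order the agents as $x_1,\dots,x_k$ followed by
the rest, and name $x,y,z\notin S$ so that they appear in this order. Write
$w(X)=W(\pi(X))$, which is monotone in $X$. Adding an agent does not change $\pi$
while an earlier agent is missing. Therefore
\[
  w(S+y)=w(S+z)=w(S+y+z)=w(S),\qquad w(S+x+z)=w(S+x).
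\]
The function $\phi$ contributes equally to the three sums, so we must show that
the smallest subtracted amount occurs twice. If $|S|+2<k$, the amounts are
\[
  w(S+x+y)+w(S),\qquad w(S+x)+w(S),\qquad w(S)+w(S+x),
\]
and the last two are smallest. If $|S|+2=k$, they are $w(S)$, $w(S)$, and
$w(S+x)$, and the first two are smallest. If $|S|+2>k$, all three vanish.
\end{proof}

\begin{lemma}\label{lem:family-utility}
The hidden team satisfies $f(T)=\phi(k)=\max_Sf(S)$ and
\[
  t(T)\le\frac hk+\sum_{j=h}^{k-1}\frac1{k+d_j}.
\]
Every non-revealing set $S$ satisfies $f(S)=\phi(|S|)$ and
$g(S)\le\max_{\ell\le k}\ell(d_\ell-\ell)$.
\end{lemma}

\begin{proof}
Since $\pi(T-x_{j+1})=j$, the marginal contribution of $x_{j+1}$ to $T$ is
$d_k+W(j)\ge k+W(j)$. Summing over $j=0,\dots,k-1$ gives the bound on $t(T)$.

Let $S$ be non-revealing and of size $\ell\ge1$. Clearly $f(S)=\phi(\ell)$. If
$\ell>k$, all marginal contributions in $S$ vanish. If $\ell\le k$, no subset of
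$S$ is revealing, so they all equal $d_\ell$. Since $\phi(\ell)\le\ell d_\ell$,
we get $g(S)=(1-\ell/d_\ell)\phi(\ell)\le\ell(d_\ell-\ell)$.
\end{proof}

\subsection{Putting It Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:identical-hard}]
Let $n=2k$ and $h=\lfloor\xi k\rfloor$, for a constant $\xi\in(0,1)$ chosen
below, and draw $(x_1,\dots,x_k)$ uniformly at random. A fixed set of size at
most $k$ contains $x_1,\dots,x_h$ with probability at most $(k/n)^h=2^{-h}$. By
Lemma~\ref{lem:hiding}, the output is revealing with probability at most
$(N+1)2^{-h}$. Dividing rewards and costs by $\phi(k)$ gives an instance with
values in $[0,1]$ and $\OPT\ge1-t(T)$.

\emph{Part 1.} Take $\xi=\delta$ and $d_\ell=\ell$. By
Lemma~\ref{lem:family-utility}, every profitable team is revealing, and
\[
  t(T)\le\delta+\sum_{j=1}^{k-1}\frac1{k+j}\le\delta+\ln2.
\]

\emph{Part 2.} Take $\xi^2=24\delta/\ln(1/\delta)$. Let $d_\ell=\ell$ for
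$\ell<h$ and $d_\ell=\ell+h^2/\ell$ for $\ell\ge h$. This sequence is
nondecreasing. As $h/k\to\xi$ and $k\to\infty$, the bound on $t(T)$ in
Lemma~\ref{lem:family-utility} converges to
\[
  \xi+\int_\xi^1\frac{dy}{1+y+\xi^2/y}
  \le\xi+\int_\xi^1\Bigl(\frac1{1+y}-\frac{\xi^2}{6y}\Bigr)dy
  \le\ln2+\frac{\xi^2}2-\frac{\xi^2}6\ln\frac1\xi.
\]
Here we used $(1+y)(1+y+\xi^2/y)\le6$ on $[\xi,1]$, and
$\xi-\ln(1+\xi)\le\xi^2/2$. Since $\delta\le e^{-24}$, we have $\xi^2\le\delta$,
and so $\ln(1/\xi)\ge\frac12\ln(1/\delta)\ge12$. The limit is therefore at most
$\ln2-\frac{\xi^2}8\ln\frac1\xi\le\ln2-\frac32\delta$. Thus
$t(T)\le\ln2-\delta$ for large $k$.

Before normalization, $\OPT\ge(1-\ln2)k^2/2\ge0.153k^2$. Every non-revealing set
has utility at most
\[
  h^2\le\xi^2k^2\le\frac{157\,\delta}{\ln(1/\delta)}\,\OPT.
\]
An algorithm with the stated ratio must hence output a revealing set with
probability at least $3\delta/\ln(1/\delta)$. This requires $N=2^{\Omega(n)}$.
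\end{proof}

The hidden prefix can also encode a satisfying assignment of a formula, which
removes the need for an oracle. We prove the following in
Appendix~\ref{app:explicit}.

\begin{proposition}\label{prop:explicit}
Suppose that costs are identical and that the ultra reward is given as a Boolean
circuit. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time
algorithm finds a profitable team with constant probability under the promise of
Theorem~\ref{thm:identical-hard}(1), and none achieves the guarantee excluded in
Theorem~\ref{thm:identical-hard}(2).
\end{proposition}

\begin{remark}[The ultra property is needed]\label{rem:general}
Let $n=2k$ with $k\ge4$ even, let $d_\ell=\ell$, and let $T$ be a random $k$-set.
Starting from $\phi(|S|)$, lower to $\phi(k/2)$ the value of each proper subset
of $T$ that has more than $k/2$ agents. The resulting $f$ is monotone, and
$t(T)=k/(\phi(k)-\phi(k/2))\le3/k$. A team $S$ can be profitable only if $S$ or
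some $S-i$ was lowered, and a fixed set is lowered with probability at most
$2^{-k/2}$. Since $f\le\phi$, a demand set for $\phi$ that was not lowered is
also a valid answer for $f$. By the argument of Lemma~\ref{lem:hiding}, finding a
profitable team takes exponentially many value and demand queries.
\end{remark}

\section{An Algorithm for Arbitrary Costs}\label{sec:general}

In this section we show how to nearly match the reward of any team while raising
its wage bill by a factor of $O(\sqrt{\min\{\kappa,n\}})$. For a nonempty team
$T$ with finite wage bill, let $\omega(T)\in[1,n]$ be the ratio between its
largest and its average payment, and put
\[
  K(T)=\min\{\kappa,\omega(T)\}\le\min\{\kappa,n\}.
\]

\begin{theorem}\label{thm:general}
There is a constant $C$ with the following property. For ultra rewards, positive
costs, and $\eps\in(0,1)$, one can compute in polynomial time a list of teams
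such that, for every nonempty $T$ with $t(T)<\infty$, some listed team $X$
satisfies
\[
  f(X)\ge(1-\eps)f(T)
  \qquad\text{and}\qquad
  t(X)\le\frac C\eps\sqrt{K(T)}\;t(T).
\]
\end{theorem}

Main Theorem~3 follows by taking $T=S^\star$ and returning the best of the listed
teams and the empty set. The theorem also applies to equal-pay
contracts~\cite{FGPS26}. If such a contract incentivizes $T$, its total payment
is at least $\omega(T)t(T)$. The list therefore nearly matches its reward with
$O(1/\eps)$ times its total payment, whatever the cost spread. We do not optimize
constants, and the proof gives $C=28800$.

Under complementarities, removing agents from a team can destroy the marginal
contributions of those who remain. We therefore keep the size fixed at $|T|$ and
raise prices until the best team of that size is affordable. If the prices stay
low, Lemma~\ref{lem:floor} shows that this team inherits half the floor of $T$.
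If they become high, its reward must be large, and a demand query inside it finds
a cheap team.

\subsection{The Algorithm}

The prices are found by a Lagrangian search of the kind used by Ravi and
Goemans~\cite{RG96} for spanning trees. The proof is in
Appendix~\ref{app:search}.

\begin{lemma}[Price search]\label{lem:search}
Let $f$ be ultra on a ground set with rational weights $z_i\in(0,10]$, let
$\lambda_1>0$ be rational, and suppose that some $k$-set has weight at most $10$.
In polynomial time one can find $\lambda\ge\lambda_1$ and a set $S$ maximizing
$f-\lambda z$ among $k$-sets, such that $z(S)\le30$, and $z(S)\ge20$ unless
$\lambda=\lambda_1$.
\end{lemma}

\paragraph{The weights.}
Fix $T$ for the analysis, and write
\[
  k=|T|,\quad F=f(T),\quad t=t(T),\quad K=K(T),\quad \tau=\sqrt K\,t.
\]
For $i\in T$, let $m_i=f_i(T)$ and $\alpha_i=c_i/m_i$, and let
$\mu=\min_im_i>0$. For $i\in A$, let $s_i=\sqrt{c_i}$, and put $\sigma=s(T)$. The
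ideal weights are
\[
  z_i^*=\frac{s_i}\sigma+
  \min\Bigl\{\frac{c_i}{\tau\mu},\ \frac{s_i}{\sqrt{\tau F}}\Bigr\}
  \qquad(i\in A).
\]

\paragraph{The candidates.}
The algorithm tries every $k$. It also tries all integer powers of $4/3$ in the
relevant range as estimates of $1/\sigma$, $1/(\tau\mu)$, $1/\sqrt{\tau F}$, and
$F$. These numbers have polynomially bounded logarithms, so there are
polynomially many guesses. After rounding each $s_i$ up to a rational by a factor
of at most $4/3$, some guess gives the correct $k$ and rational $z,\lambda_1$
with
\begin{equation}\label{eq:guess}
  z^*\le z\le2z^*,\qquad\frac{\eps F}{40}\le\lambda_1\le\frac{\eps F}{20}.
\end{equation}
For each guess the algorithm proceeds as follows.
\begin{enumerate}
\item Discard the agents with $z_i>10$. Skip the guess if no $k$-set has weight
at most $10$.
\item Compute $\lambda$ and $S$ by Lemma~\ref{lem:search}.
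\item Using Fact~\ref{fact:greedy}, compute $D\subseteq S$ maximizing
$f(D)-\frac{\eps f(S)}{60}z(D)$.
\item Add $S$ and $D$ to the list.
\end{enumerate}

\subsection{The Approximation Guarantee}

The next lemma is where the bound on the excesses enters.

\begin{lemma}\label{lem:weights}
We have $z^*(T)\le5$. Moreover, if $\sigma^2>8tF$, then
$\sigma^2\alpha_j/\mu\le16\tau^2$ for every $j\in T$.
\end{lemma}

\begin{proof}
Let $L=\{i\in T:m_i\le2\mu\}$ and $H=T\setminus L$. Then $c(L)\le2\mu t$. For
$i\in H$ we have $m_i\le2(m_i-\mu)$, so $\sum_{i\in H}m_i\le2F$ by
Lemma~\ref{lem:excess}. Since $s_i=\sqrt{\alpha_im_i}$, the Cauchy--Schwarz
inequality gives $s(H)\le\sqrt{2tF}$. As $\tau\ge t$,
\[
  z^*(T)\le1+\frac{c(L)}{\tau\mu}+\frac{s(H)}{\sqrt{\tau F}}\le3+\sqrt2\le5.
\]

If $\sigma^2>8tF$, then $s(H)<\sigma/2$, and hence
$\sigma^2\le4s(L)^2\le4|L|\,c(L)\le8\mu t|L|$. By the definition of $\omega$, we
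have $|L|\alpha_j\le\omega(T)t$. We also have
$|L|\alpha_j\le|L|c_j/\mu\le\kappa\,c(L)/\mu\le2\kappa t$. Thus
$|L|\alpha_j\le2Kt$, and $\sigma^2\alpha_j/\mu\le16Kt^2=16\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider a guess satisfying \eqref{eq:guess}. By Lemma~\ref{lem:weights},
$z(T)\le10$. So no agent of $T$ is discarded, and the guess is not skipped.

\emph{Rewards.} Optimality of $S$ gives $f(S)\ge F+\lambda(z(S)-z(T))$. If
$\lambda>\lambda_1$, this is at least $F+10\lambda$. If $\lambda=\lambda_1$, it
is at least $F-10\lambda_1\ge(1-\eps/2)F\ge10\lambda_1$. In both cases,
\begin{equation}\label{eq:reward}
  f(S)\ge\max\{(1-\eps/2)F,\ 10\lambda\}.
\end{equation}
Comparing $D$ with $S$ in Step~3 and using $z(S)\le30$, we get
$f(D)\ge(1-\eps/2)f(S)$. Thus both $S$ and $D$ have reward at least $(1-\eps)F$.

\emph{Wage bills.} Optimality of $D$ gives $f_i(D)\ge\eps f(S)z_i/60$ for
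$i\in D$. Also $c_i\le\sigma^2z_i^2$, because $z_i\ge s_i/\sigma$. Hence
\begin{equation}\label{eq:D}
  t(D)\le\frac{60\,\sigma^2z(D)}{\eps f(S)}\le\frac{1800\,\sigma^2}{\eps f(S)}.
\end{equation}
If $\sigma^2\le8tF$, then \eqref{eq:reward} and \eqref{eq:D} give
$t(D)\le28800\,t/\eps$, and we are done. So assume $\sigma^2>8tF$. There are two
cases.

Suppose first that $\lambda z_j\le m_j/2$ for every $j\in T$.
Lemma~\ref{lem:floor}, applied to $f-\lambda z$ on the remaining agents, gives
for every $i\in S$
\[
  f_i(S)\ge\lambda z_i+\frac\mu2\ge\frac\eps{40}(Fz_i+\mu).
\]
The second term of $z_i^*$ ensures that
$c_i\le\max\{\tau\mu z_i,\tau Fz_i^2\}\le\tau z_i(Fz_i+\mu)$. Therefore
$t(S)\le40\tau z(S)/\eps\le1200\,\tau/\eps$.

Suppose instead that $\lambda z_j>m_j/2$ for some $j\in T$. Using
$z_j\le2z_j^*$, the bound $s_j/m_j\le\sqrt{\alpha_j/\mu}$, and
Lemma~\ref{lem:weights}, we obtain
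\[
  \frac{\sigma^2}\lambda\le\frac{4\sigma^2z_j^*}{m_j}
  \le4\Bigl(\sqrt{\frac{\sigma^2\alpha_j}\mu}
     +\frac{\sigma^2\alpha_j}{\tau\mu}\Bigr)
  \le4(4\tau+16\tau)=80\tau.
\]
Now \eqref{eq:reward} and \eqref{eq:D} give
$t(D)\le180\sigma^2/(\eps\lambda)\le14400\,\tau/\eps$.
\end{proof}

\section{Hardness with Two Cost Values}

In this section we show that the square root in Theorem~\ref{thm:general} is
necessary, and that no constant margin suffices for all cost spreads.

\begin{theorem}\label{thm:spread-hard}
Let $p\ge10$ and $q\ge1$ be integers, $n=16p^2q$, and $\kappa=12p^2$. There is a
distribution over ultra instances with $n$ agents, two cost values of ratio
$\kappa$, $\OPT>0$, and $t(S^\star)\le35/\sqrt\kappa$, on which any randomized
algorithm making $N$ value queries finds a profitable team with probability at
most $(N+1)\kappa^{-3n/(8\kappa)}$.
\end{theorem}

For fixed $p$, the number of queries needed is exponential in $n$. For fixed $q$,
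the wage bill is $O(\sqrt{q/n})$ and $n^{\Omega(q)}$ queries are needed.

\begin{theorem}\label{thm:np}
For every fixed $\eps\in(0,1)$, it is NP-hard to distinguish $\OPT\ge1-\eps$ from
$\OPT=0$ for ultra rewards given as Boolean circuits, with two cost values of
ratio $O(\eps^{-3})$.
\end{theorem}

The instances have expensive \emph{specialists} and cheap \emph{helpers}.
Ordinarily, the marginal contribution of a helper is limited by the number of
specialists in the team. A team with few specialists then cannot afford its
helpers, and a team with many cannot afford its specialists. The exception is a
team of one particular size whose specialists span a given element of a matroid.

\subsection{From Matroid Spanning to Contracts}

Fix integers $p\ge10$, $q\ge1$, and $m\ge2$, and set $R=pq$ and $k=4mpR$. Let
$\M$ be a matroid of rank at most $R$ on a set $B+e$, where $e$ is not a loop.
The elements of $B$ are the specialists, each of cost $12mp$. We add $k$ helpers,
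each of cost $2/p$, and regard them as loops of $\M$. The element $e$ is not an
agent. The cost spread is $\kappa=6mp^2$.

Write $\nul(X)=|X|-\rk(X)$ for the nullity in $\M$, and define
\[
  \nu(S)=\begin{cases}\nul(S+e)&\text{if }|S|<k,\\
                      \nul(S)&\text{if }|S|\ge k,\end{cases}
  \qquad\qquad
  \Phi(j)=\sum_{i=0}^{j-1}\min\{i,k\}.
\]
The function $\Phi$ is convex and nondecreasing. The unnormalized reward is
\begin{equation}\label{eq:matroid}
  f(S)=\frac1p\,\Phi(\min\{|S|,k\})+\Phi(|S|)-\Phi(\nu(S)).
\end{equation}
Adding an element raises nullity by $0$ or $1$, and $e$ is not a loop. Hence
\begin{equation}\label{eq:nu}
  \nul(S)\le\nu(S)\le|S|,\qquad|\nu(S+i)-\nu(S)|\le1.
\end{equation}

\begin{lemma}\label{lem:matroid-ultra}
The function \eqref{eq:matroid} is monotone and ultra, and $f(\emptyset)=0$.
\end{lemma}

\begin{proof}
Clearly $f(\emptyset)=0$. By \eqref{eq:nu} and the properties of $\Phi$,
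\[
  \Phi(\nu(S+i))-\Phi(\nu(S))\le\Phi(\nu(S)+1)-\Phi(\nu(S))
  \le\Phi(|S|+1)-\Phi(|S|),
\]
so $f$ is monotone.

Fix $S$ and distinct $x,y,z\notin S$. There is a matroid $\M'$ on the agents and
one more element $e'$, with nullity $\nul'$, such that
\[
  \nu(X)=\nul'(X)\ \text{ if }|X|=|S|+2,\qquad
  \nu(X)=\nul'(X+e')\ \text{ if }|X|=|S|+1.
\]
Indeed, if $|S|+2=k$, take $\M'=\M$ and $e'=e$. If $|S|+2<k$, add a coloop $e'$
to $\M/e$. If $|S|+2>k$, add a coloop $e'$ to $\M\setminus e$. By
Fact~\ref{fact:triplet}, it suffices to show that the minimum of
\begin{equation}\label{eq:pairs}
  \Phi(\nul'(S\cup P))+\Phi(\nul'(S\cup P'))
\end{equation}
over the three splits of $\{x,y,z,e'\}$ into pairs $P,P'$ is attained at least
twice.

Group these four elements into classes in $\M'/S$. The loops form one class, and
the remaining elements form parallel classes. Let $n_0=\nul'(S)$, and put
$w_1=\Phi(n_0+1)-\Phi(n_0)$ and $w_2=\Phi(n_0+2)-\Phi(n_0+1)$, so that
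$0\le w_1\le w_2$. For a pair $P$,
\[
  \Phi(\nul'(S\cup P))=\Phi(n_0)+w_1\cdot\#\{\text{loops in }P\}+\chi(P).
\]
Here $\chi(P)$ is $w_2-w_1$ if $P$ consists of two loops, $w_1$ if $P$ lies in a
parallel class, and $0$ if $P$ meets two classes. Only the contribution of $\chi$
to \eqref{eq:pairs} depends on the split. If some class has at least three
elements, this contribution is the same for all three splits. Otherwise it is
nonnegative, and it vanishes for at least two splits.
\end{proof}

\subsection{The Profitable Teams}

Let $F_0=\Phi(k)/p=k(k-1)/(2p)$. Then $kR=k^2/(4mp)\le F_0/m$. The increments of
$\Phi$ are at most $k$, and $|S|-\nu(S)\le\rk(S)$. Consequently,
\begin{equation}\label{eq:fmax}
  f(S)\le F_0+k\rk(S)\le\Bigl(1+\frac{\rk(S)}{mR}\Bigr)F_0.
\end{equation}
Dividing rewards and costs by $(1+1/m)F_0$ therefore normalizes the instance.

\begin{lemma}[Profitable teams span $e$]\label{lem:sound}
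Let $S$ be a profitable team with $b$ specialists. Then $|S|=k$, the set
$S\cap B$ spans $e$, and $b/R\le t(S)<1$.
\end{lemma}

\begin{proof}
Let $\ell=|S|$. By \eqref{eq:nu}, removing an agent changes each of the three
terms of \eqref{eq:matroid} by at most $\ell$. Every specialist is thus paid at
least $12mp/(3\ell)$, and
\begin{equation}\label{eq:specialists}
  1>t(S)\ge4mp\,b/\ell.
\end{equation}
In particular, $b<\ell/(4p)$.

Suppose that $\ell\ne k$, or that $S\cap B$ does not span $e$. Since helpers are
loops, each helper $i\in S$ then satisfies $\nu(S-i)=\nu(S)-1$. It follows that
\[
  f_i(S)\le\frac\ell p+\min\{\ell-1,k\}-\min\{\nu(S)-1,k\}
  \le\frac\ell p+\ell-\nu(S)\le\frac\ell p+b\le\frac{5\ell}{4p}.
\]
There are at least $3\ell/4$ helpers in $S$. Together they are paid at least
$\frac{3\ell}4\cdot\frac2p\cdot\frac{4p}{5\ell}=\frac65$, a contradiction. So
$\ell=k$ and $S\cap B$ spans $e$, and \eqref{eq:specialists} reads
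$t(S)\ge b/R$.
\end{proof}

\begin{lemma}[Small spanning sets are cheap]\label{lem:complete}
If some set of at most $q$ specialists spans $e$, then the normalized instance
has $\OPT\ge(1-5/p)/(1+1/m)$, and every optimal team has $t(S^\star)\le10/p$.
\end{lemma}

\begin{proof}
Let $Q$ be a minimal such set, so that $Q+e$ is a circuit. Let $T$ consist of $Q$
and $k-|Q|$ helpers. Then $\nu(T)=k-|Q|$. For every $i\in T$ we also have
$\nu(T-i)=\nul(T-i+e)=k-|Q|$, because $T-i+e$ has $k$ elements and rank $|Q|$.
Every marginal contribution in $T$ therefore equals $(1+1/p)(k-1)\ge k$. Hence
\[
  t(T)\le\frac2p+\frac{12mpq}k=\frac5p.
\]
Since $f(T)\ge F_0$, we get $g(T)\ge(1-5/p)F_0$ before normalization, which
proves the first claim.

An optimal team is thus profitable. Write $t=t(S^\star)$. By
Lemma~\ref{lem:sound}, $\rk(S^\star)\le tR$. Now \eqref{eq:fmax} and $m\ge2$ give
\[
  (1-5/p)F_0\le g(S^\star)\le(1-t)(1+t/2)F_0\le(1-t/2)F_0,
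\]
so $t\le10/p$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:spread-hard}]
Take $m=2$ and $|B|=k$. Then $n=2k=16p^2q$ and $\kappa=12p^2$. Draw a uniformly
random $q$-subset $Q$ of $B$, and give $B+e$ the rank function
\[
  \rk(X)=\min\bigl\{R,\ |X|-\ind[\,Q+e\subseteq X\,]\bigr\}.
\]
This is the truncation to rank $R$ of the matroid whose only circuit is $Q+e$. By
Lemma~\ref{lem:complete}, $\OPT>0$ and $t(S^\star)\le10/p\le35/\sqrt\kappa$.

Call $S$ revealing if $Q\subseteq S$ and $|S\cap B|<R$. A set of fewer than $R$
specialists spans $e$ only if it contains $Q$. By Lemma~\ref{lem:sound}, every
profitable team is therefore revealing. The rank above differs from
$\min\{R,|X|\}$ only when $Q+e\subseteq X$ and $|X|\le R$. So on non-revealing
sets, $f$ agrees with the reward built from the uniform matroid of rank $R$. A
fixed set is revealing with probability at most
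\[
  (R/k)^q=(8p)^{-q}\le\kappa^{-q/2}=\kappa^{-3n/(8\kappa)},
\]
and Lemma~\ref{lem:hiding} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Arora et al.~\cite{ABSS97} showed that the nearest codeword problem is NP-hard to
approximate within any constant. In parity-check form, their result reads as
follows. The input is a set $B$ of vectors over $\mathbb F_2$, a vector $e\ne0$,
and an integer $1\le q\le|B|$. For every fixed $p$, it is NP-hard to distinguish
the case that $e$ is a sum of at most $q$ vectors of $B$ from the case that $e$
is not a sum of fewer than $pq$ of them.

Take $p=\lceil10/\eps\rceil$ and $m=\lceil2/\eps\rceil$, so that
$\kappa=O(\eps^{-3})$. Let $\M$ be the linear matroid on $B+e$, truncated to rank
at most $R=pq$. The instance has polynomial size, and $f$ can be evaluated by
Gaussian elimination. Truncation does not affect whether a set of fewer than $R$
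vectors spans $e$. In the first case, Lemma~\ref{lem:complete} gives
$\OPT\ge1-5/p-1/m\ge1-\eps$. In the second, Lemma~\ref{lem:sound} shows that no
team is profitable, so $\OPT=0$.
\end{proof}

\appendix

\section{Deferred Proof from Section~\ref{sec:identical}}\label{app:explicit}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We use two known results. First, $\mathsf{NP}=\mathsf{RP}$ if a randomized
polynomial-time algorithm finds, with constant probability, the satisfying
assignment of every uniquely satisfiable formula~\cite{VV86}. Second, given at
most $k$ distinct points of $\mathbb F^2$, one can list all polynomials of degree
at most $r$ whose graphs contain more than $\sqrt{rk}$ of the points, in time
polynomial in $k$ and $|\mathbb F|$~\cite{GS99}. The points may share first
coordinates.

Let $\xi$ be the constant from the relevant part of the proof of
Theorem~\ref{thm:identical-hard}. Take a uniquely satisfiable formula on $r$
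variables, with $r$ large. Choose a prime $h>2r/\xi$ with $h=O(r)$, and an
integer $k$ with $h/\xi\le k\le(1+\eta)h/\xi$, where $\eta\in(0,1)$ is a
sufficiently small constant. The agents are the $h^2$ points of $\mathbb F_h^2$
and $k-h$ further agents. Read the satisfying assignment as the coefficient
vector of a polynomial of degree less than $r$. Let $x_1,\dots,x_h$ be the points
of its graph, and let $x_{h+1},\dots,x_k$ be the further agents in a fixed order.
Define $f$ by \eqref{eq:family}, with the same $d_\ell$ as in that proof.

Lemmas~\ref{lem:family-ultra} and~\ref{lem:family-utility} hold for every
$n\ge k$. The utility estimates in Section~\ref{sec:together} use only that
$h\le\xi k$ and, in Part~2, that $k$ is large and $h/k$ is close enough to $\xi$.
So the instance satisfies the promise, and either algorithm in the statement
outputs a revealing set with constant probability.

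Since $k\le2h/\xi$, we have $h>\sqrt{rk}$. Given a set $S$ of at most $k$ agents,
we can thus list all polynomials of degree less than $r$ whose graphs lie in $S$,
and test each of them against the formula. This decides whether $\pi(S)\ge h$. If
so, it recovers the assignment, and $\pi(S)$ is read off from the further agents.
Hence a circuit for $f$ can be built from the formula in polynomial time, and any
revealing set yields the satisfying assignment.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:general}}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For each $\lambda$, Fact~\ref{fact:greedy} gives a maximizer of $f-\lambda z$
among $k$-sets. If the maximizer found at $\lambda_1$ has weight at most $20$,
return it.

Otherwise, consider the convex piecewise linear function
$\lambda\mapsto\max_{|X|=k}(f(X)-\lambda z(X))$. Its breakpoints are rationals of
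polynomial encoding length. Beyond the last breakpoint, every maximizer has
minimum weight, which is at most $10$. Use binary search to maintain an interval
in $[\lambda_1,\infty)$ with a maximizer $Y$ of weight greater than $20$ at its
left end and a maximizer $X$ of weight at most $20$ at its right end. After
polynomially many steps, the interval contains exactly one breakpoint $\lambda$.
Both $X$ and $Y$ are maximizers there, and $\lambda$ is the point at which their
lines meet.

For $x\in X\setminus Y$, the exchange property \eqref{eq:exchange} for
$f-\lambda z$ gives $y\in Y\setminus X$ such that $X-x+y$ is again a maximizer.
We find such a $y$ by trying all candidates. Repeating this step, we walk from
$X$ to $Y$ through maximizers in at most $k$ swaps. Each swap raises the weight
by at most $10$. The first set on the walk whose weight exceeds $20$ therefore
has weight at most $30$, and we return it.
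\end{proof}

\end{document}
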